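\documentclass{article}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Dimension doubling in graph embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent position models are known to place the nodes of a graph on a set of low Hausdorff dimension, constructed from the kernel alone. Spectral embedding converges to a set which also depends on how the nodes are distributed. This paper asks whether the two sets have the same dimension. For indefinite kernels they need not. The dimension can at most double, and every absolutely continuous latent distribution on $\R^d$ admits a kernel for which it does. Likewise, a graph may embed near a curve while a subgraph on 99\% of its nodes embeds near a set of dimension two. On a cube, the exact worst case is found in terms of the zeros and poles of the latent density, as is the threshold up to which the two sets must be homeomorphic.
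\end{abstract}

\section{Introduction}

The spectral embedding of a graph is often passed to a method whose performance depends on intrinsic dimension. A theoretical basis for this practice was given by Rubin-Delanchy \citep{rd}. From the kernel of a latent position model on $\R^d$ \citep{hoff}, that paper constructs a map $\phi$ into Hilbert space. Under a curvature condition of order $\alpha$, it proves that $\phi$ sends the latent positions to a set of Hausdorff dimension at most $d/\alpha$.

The map $\phi$ is obtained by diagonalising the kernel with respect to Lebesgue measure, so the distribution $F$ of the latent positions plays no part in it. The adjacency matrix, on the other hand, carries no information about Lebesgue measure. Its spectral embedding estimates the map $\phi_F$ obtained by diagonalising with respect to $F$ \citep{lei}. For a positive-definite kernel the two maps give isometric point clouds, and for a kernel of finite rank one cloud is a linear image of the other. In the remaining case, the supplement of \citep{rd} warns that distances may be distorted. The question considered here is whether \emph{dimension} survives the distortion. A version of it can be put without mentioning a latent space: if a graph embeds near a curve, do its large subgraphs?

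The answer is no, and the extent of the failure can be determined exactly. The dimension of $\phi_F$ is at most twice that of $\phi$ (Theorem~\ref{thm:two}). For \emph{every} absolutely continuous $F$ on $\R^d$, including the Gaussian, some kernel satisfies all the assumptions of \citep{rd} and yet has a spectral embedding of limiting dimension $2d/\alpha$ (Theorem~\ref{thm:every}). On a cube, where the density can stay close to uniform, the factor two is replaced by an explicit and optimal function of the orders at which the density vanishes and blows up. Beyond a critical order, $\phi_F$ may fail to have compact image (Theorems~\ref{thm:cube} and~\ref{thm:sharp}). The proofs rest on the observation that a change of measure acts on the embedding by hyperbolic rotations, which pair each stretched direction with a contracted one.

In finite rank, such rotations appear in the indefinite orthogonal matrix of the generalised random dot product graph \citep{grdpg}. That matrix is known to remain bounded \citep{solanki}, and its limit is studied in \citep{agterberg}. In infinite rank, it has long been known that an indefinite kernel can admit inequivalent Hilbert space geometries \citep{schwartz,alpay}. These results do not address dimension, or say which geometries a change of node distribution can produce. Whiteley, Gray and Rubin-Delanchy \citep{whiteley} obtain a bi-Lipschitz description of the manifold for smooth positive-definite kernels and leave the indefinite case open. Janson and Olhede \citep{janson} trade latent dimension against smoothness through measure-preserving maps, which leave the distribution of the embedded points unchanged. Finally, the local embeddings of \citep{sansford} deliberately emphasise part of the node set, which gives a practical reason to understand the effect of doing so.

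Section~\ref{sec:def} sets out definitions and explains the mechanism in rank two. The main theorems are stated in Section~\ref{sec:main}, connected to the observed graph in Section~\ref{sec:cons}, and applied to subsampling, identifiability and testing in Section~\ref{sec:app}. Proofs are in the Supplementary Material.

\section{Definitions and examples}\label{sec:def}

Let $\Z\subseteq\R^d$ be a Borel set, $f:\Z\times\Z\to[0,1]$ a symmetric kernel, and $Z,Z_1,\dots,Z_n$ independent draws from a distribution $F$ on $\Z$. Given these positions, the symmetric adjacency matrix $\mathbf A$ has zero diagonal and independent entries $\mathbf A_{ij}\sim\text{Bernoulli}\{f(Z_i,Z_j)\}$ for $i<j$. Its spectral embedding $\hat X_1,\dots,\hat X_n$ consists of the rows of $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$, where $\hat{\mathbf S}$ holds the $\hat D$ eigenvalues of largest magnitude and $\hat{\mathbf U}$ their orthonormal eigenvectors.

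Throughout, $\mu$ is Lebesgue measure on $\Z$. For a scalar or vector-valued function $\psi$ and a measure $\nu$, write $\|\psi\|_\nu^2=\int\|\psi(x)\|^2\,d\nu(x)$.

\begin{definition}[Population embedding]
For a $\sigma$-finite measure $\nu$ on $\Z$, let $A_\nu g(x)=\int f(x,y)g(y)\,d\nu(y)$. Suppose $A_\nu$ is trace-class on $L^2(\nu)$, with non-zero eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\dots$ and orthonormal eigenfunctions $u_j$. For $\gamma\in[1/2,1]$, define
\[
\phi^\gamma_\nu(x)=\big(|\lambda_j|^{\gamma}u_j(x)\big)_j\in\ell^2,\qquad \phi_\nu=\phi_\nu^{1/2},\qquad \phi=\phi_\mu .
\]
\end{definition}

Up to a linear isometry, $\phi$ is the map of \citep{rd}. More generally, call $\psi:\Z\to\ell^2$ a \emph{representation of $f$ under $F$} if $\|\psi\|_F<\infty$ and $f(x,y)=\langle\psi(x),J\psi(y)\rangle$ for $F\times F$-almost every $(x,y)$, where $J$ is diagonal with entries $\pm1$. The map $\phi_F$ is one such representation.

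\begin{definition}[Dimension]
For a random element $X$ of $\ell^2$, $\dim X$ is the least Hausdorff dimension of a Borel set containing $X$ with probability one.
\end{definition}

\begin{example}[A hyperbolic rotation]\label{ex:rot}
Let $f(x,y)=U(x)V(y)+V(x)U(y)$, where $U$ and $V$ are non-zero and orthogonal in $L^2(\nu)$. The eigenvalues are $\pm\|U\|_\nu\|V\|_\nu$, with eigenfunctions proportional to $U/\|U\|_\nu\pm V/\|V\|_\nu$. After an orthogonal change of coordinates,
\begin{equation}\label{eq:rot}
\phi_\nu=(tU,\;t^{-1}V),\qquad t^2=\|V\|_\nu/\|U\|_\nu .
\end{equation}
Removing nodes from a region where $U$ is large therefore magnifies $U$ \emph{everywhere else}. A kernel of infinite rank can contain one such pair for each spatial scale, and the magnification can grow as the scale shrinks.
\end{example}

\begin{example}[Finitely many negative eigenvalues]
Let $\psi$ be any representation of $f$ under $F$. The indefinite inner products of $\psi$ and $\phi_F$ agree almost everywhere, and so by continuity on the support of their joint law. Hence, outside a null set,
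\[
\|\phi_F(x)-\phi_F(y)\|^2\le\|\psi(x)-\psi(y)\|^2+2\sum_{\lambda_j<0}|\lambda_j|\,|u_j(x)-u_j(y)|^2 .
\]
Each $u_j=\lambda_j^{-1}A_Fu_j$ is a bounded linear functional of $\psi$. If the sum has finitely many terms, then $\dim\phi_F(Z)\le\dim\psi(Z)$. The same holds with the signs exchanged, so an increase in dimension requires infinitely many eigenvalues of both signs.
\end{example}

\section{Spectral representation under a change of measure}\label{sec:main}

The first result needs no smoothness.

\begin{theorem}\label{thm:two}
If $\psi$ is a representation of $f$ under $F$, then $A_F$ is trace-class and
\[
\dim\phi_F(Z)\le 2\dim\psi(Z).
\]
More generally, $\dim\phi_F^\gamma(Z)\le\gamma^{-1}\dim\psi(Z)$ for $\gamma\in[1/2,1]$.
\end{theorem}

\begin{assumption}\label{as:rd}
The set $\Z$ is $[0,1]^d$ or $\R^d$, the operator $A_\mu$ is trace-class, $F$ has a density $w$, and, for some $\alpha\in(0,1]$,
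\[
\|\phi(x)-\phi(y)\|\le C\|x-y\|^\alpha\quad\text{for all }x,y\in\Z .
\]
\end{assumption}

On these domains, this is equivalent to Assumptions 1--3 of \citep{rd}, since $\|\phi(x)-\phi(y)\|^2$ is the sum of the two non-negative second differences bounded there. It gives $\dim\phi(Z)\le d/\alpha$, and $f$ may be taken to be continuous. Being uniformly continuous and square-integrable, $\phi$ is bounded, and so is a representation under $F$. Theorem~\ref{thm:two} therefore gives $\dim\phi_F(Z)\le2d/\alpha$. On $\R^d$, no condition on $F$ can improve this bound.

\begin{theorem}\label{thm:every}
Let $\alpha\in(0,1]$. Let $F$ be any absolutely continuous distribution on $\Z=\R^d$, or any absolutely continuous distribution on $\Z=[0,1]^d$ giving zero mass to a non-empty open subset. There is a kernel satisfying Assumption~\ref{as:rd} for which
\[
\dim\phi(Z)=d/\alpha,\qquad \dim\phi_F(Z)=2d/\alpha .
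\]
For the same kernel, $\dim\phi_F^\gamma(Z)=d/(\alpha\gamma)$ for every $\gamma\in[1/2,1]$.
\end{theorem}

At the other extreme, a bounded change of density is harmless. The next lemma is closely related to the Heinz inequality \citep{heinz}. Its constant depends on neither the kernel nor its rank, and Example~\ref{ex:rot} shows that the exponent $1/4$ is optimal.

\begin{lemma}\label{lem:lip}
Suppose $A_\nu$ is trace-class and $c\nu\le\nu'\le\kappa c\nu$ for some $c>0$ and $\kappa\ge1$. For all $x,y$ outside a null set,
\[
\kappa^{-1/4}\|\phi_\nu(x)-\phi_\nu(y)\|\le\|\phi_{\nu'}(x)-\phi_{\nu'}(y)\|\le\kappa^{1/4}\|\phi_\nu(x)-\phi_\nu(y)\| .
\]
\end{lemma}

Between these extremes lie densities with zeros or poles of finite order.

\begin{assumption}\label{as:ab}
The set $\Z$ is $[0,1]^d$, and there are constants $c,C>0$ and exponents $0<a\le d\le b<\infty$, with $a<b$, such that
\[
c\,\mu(S)^{b/d}\le F(S)\le C\mu(S)^{a/d}\quad\text{for all Borel }S\subseteq\Z .
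\]
\end{assumption}

This allows a pole like $\|x-x_+\|^{a-d}$ and a zero like $\|x-x_-\|^{b-d}$. The excluded case $a=b=d$ is covered by Lemma~\ref{lem:lip}. Put $\theta=(b-a)/4$.

\begin{theorem}\label{thm:cube}
Under Assumptions~\ref{as:rd} and~\ref{as:ab},
\begin{equation}\label{eq:dim}
\frac{4\alpha+2d}{4\alpha+2d+b-a}\,\dim\phi(Z)\;\le\;\dim\phi_F(Z)\;\le\;\frac{4\alpha+2b}{4\alpha+a+b}\,\dim\phi(Z).
\end{equation}
If also $b-a<4\alpha$, there are $c',C'>0$ such that, for all $x,y\in\Z$,
\begin{equation}\label{eq:hold}
c'\|\phi(x)-\phi(y)\|^{1+\theta/\alpha}\le\|\phi_F(x)-\phi_F(y)\|\le C'\|\phi(x)-\phi(y)\|^{1-\theta/\alpha}.
\end{equation}
In that case $\phi_F(\Z)$ is compact and homeomorphic to $\phi(\Z)$.
\end{theorem}

These bounds are optimal for each individual density whose singularities have the stated orders. Below, $\asymp$ means equality up to bounded factors.

\begin{theorem}\label{thm:sharp}
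Let $\alpha\in(0,1]$ and let $F$ satisfy Assumption~\ref{as:ab}. Suppose $w(x)\asymp\|x-x_+\|^{a-d}$ near some $x_+\in\Z$ and $w(x)\asymp\|x-x_-\|^{b-d}$ near some $x_-\in\Z$. Among kernels satisfying Assumption~\ref{as:rd} with $\dim\phi(Z)=d/\alpha$, one attains the upper bound in \eqref{eq:dim} and, if $\alpha<1$, another attains the lower bound. For these kernels:
\begin{enumerate}
\item if $b-a<4\alpha$, neither exponent in \eqref{eq:hold} can be improved;
\item if $b-a\ge4\alpha$, the support of $\phi_F(Z)$ is not compact;
\item if $b-a>4\alpha$, this support is unbounded.
\end{enumerate}
\end{theorem}

\begin{example}[Beta latent positions]\label{ex:beta}
Take $d=\alpha=1$, so that $\phi$ traces a curve of finite length. The $\text{Beta}(p,q)$ distribution has $a=\min(p,q,1)$ and $b=\max(p,q,1)$, which gives the following worst cases over kernels.
\begin{center}
\begin{tabular}{lcc}
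\toprule
$F$ & largest $\dim\phi_F(Z)$ & always homeomorphic to $\phi(\Z)$\\
\midrule
uniform & $1$ & yes\\
$\text{Beta}(1/2,1/2)$ & $12/11$ & yes\\
$\text{Beta}(1,2)$ & $8/7$ & yes\\
$\text{Beta}(4,4)$ & $4/3$ & yes\\
$\text{Beta}(5,5)$ & $7/5$ & no\\
\bottomrule
\end{tabular}
\end{center}
The extremal kernels have geometrically decaying eigenvalues, so rapid spectral decay does not prevent the effect.
\end{example}

\section{Consistency of spectral embedding}\label{sec:cons}

The following lemma confirms that these statements about $\phi_F$ describe the data. Its proof is standard. The first part is a qualitative form of a result of Lei \citep{lei}, and finite-sample bounds on the largest error in a truncated embedding are given by Tang and Cape \citep{tang}.

\begin{lemma}\label{lem:cons}
Let $A_F$ be trace-class and of infinite rank. There are a sequence $\hat D\to\infty$ and random linear isometries $W_n:\R^{\hat D}\to\ell^2$ such that
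\[
\frac1n\sum_{i=1}^n\|W_n\hat X_i-\phi_F(Z_i)\|^2\to0\quad\text{in probability.}
\]
If $\phi_F(Z)$ has compact support, the average can be replaced by the maximum. Otherwise there is $c>0$ such that, for every sequence $\hat D\to\infty$, the largest number of points $\hat X_i$ at mutual distance at least $c$ tends to infinity in probability.
\end{lemma}

Under Assumptions~\ref{as:rd} and~\ref{as:ab} with $b-a<4\alpha$, the whole point cloud therefore approaches a homeomorphic copy of $\phi(\Z)$, for a kernel of any signature. When $b-a\ge4\alpha$, there are kernels for which the cloud does not uniformly approach any compact set, however it is aligned and however $\hat D$ tends to infinity.

\section{Applications}\label{sec:app}

\subsection{Subgraphs and biased samples}

Suppose $A_F$ is trace-class and each node is retained independently with probability $p(Z_i)$, where $\E p(Z)>0$. The induced subgraph follows the same kernel with latent distribution $F'\propto pF$, and $\phi_F$ is a representation under $F'$. By Theorem~\ref{thm:two}, the embedding of the subgraph has at most twice the dimension of the embedding of the graph.

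To attain this bound, apply Theorem~\ref{thm:every} with $d=\alpha=1$, $\Z=[0,1]$ and the uniform distribution on $[0,0.99]$. The result is a graphon whose embedding converges to a Lipschitz curve. Once the nodes with $Z_i>0.99$ are deleted, the limit has dimension two.

If no part of the graph is sampled too thinly, more can be said. Suppose that $\phi_F$ is bounded and $\E\,p(Z)^{-q}<\infty$ for some $q>0$. Then, for $Z'\sim F'$,
\begin{equation}\label{eq:bias}
\Big(1-\frac1{2q+1}\Big)\dim\phi_F(Z)\le\dim\phi_{F'}(Z')\le\Big(1+\frac1{2q+1}\Big)\dim\phi_F(Z).
\end{equation}
This is the analogue of \eqref{eq:dim} for $\alpha=0$, and it assumes no smoothness.

\subsection{Identifiability}

The number $\dim\phi(Z)$ is not determined by the law of the graph, even among models satisfying Assumption~\ref{as:rd}. Take the extremal kernel for $\text{Beta}(1,2)$ in Example~\ref{ex:beta}, for which this number is $1$. Let $\xi(u)=1-\sqrt{1-u}$ be the quantile function. The graphon $f(\xi(u),\xi(v))$, with uniform positions, generates the same random graphs. Its Lebesgue embedding is $\phi_F\circ\xi$, which is H\"older continuous by \eqref{eq:hold} and has dimension $8/7$.

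\subsection{Testing the latent dimension}

It is proposed in \citep{rd} that a latent position model on $\R^d$, with $\alpha=1$, might be tested by asking whether the embedding has intrinsic dimension $d$. This is justified at the population level for finite-rank or positive-definite kernels. Lemma~\ref{lem:lip} extends the justification to every kernel satisfying Assumption~\ref{as:rd}, provided the density is bounded above and below.

Without such conditions, a true model can produce dimension $2d$. A remedy is to test the rows of $n^{1/2-\gamma}\hat{\mathbf U}|\hat{\mathbf S}|^\gamma$, whose population version is $\phi_F^\gamma$, with a larger exponent $\gamma$. By Theorems~\ref{thm:two} and~\ref{thm:every}, the only choice in $[1/2,1]$ which always preserves the bound $d/\alpha$ is $\gamma=1$.

\section{Conclusion}

For an indefinite kernel, the intrinsic dimension of a spectral embedding depends on the population of nodes as well as on the kernel. Low-dimensional structure persists, but the general bound is $2d/\alpha$, and on a cube the loss is governed by the singularities of the latent density. The extremal kernels are built to vary at every spatial scale, and no claim is made that smooth parametric kernels behave in this way. It remains to determine how large a graph must be before the change of dimension can be detected, particularly when the graph is sparse.

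\newpage
\section*{Supplementary material for ``Dimension doubling in graph embeddings''}

The symbol $\lesssim$ hides constants which may depend on the model, but not on truncation levels, scales, indices or families of sets.

\subsection*{The factor two}

Let $\mathcal S$ be a finite family of disjoint Borel sets of positive $F$-measure. Denote by $R_{\mathcal S}$ the orthogonal projection of $L^2(F)$ which subtracts from a function its mean on each $S\in\mathcal S$, and sets it to zero outside their union. It acts coordinatewise on vector-valued functions, and so commutes with linear maps of their values.

\begin{lemma}\label{lem:cover}
Let $\|\psi\|_F,\|\Psi\|_F<\infty$, let $G\subseteq\Z$ be Borel, and let $\beta>0$. Suppose that
\[
\|R_{\mathcal S}\Psi\|_F\lesssim\|R_{\mathcal S}\psi\|_F^\beta
\]
for all families $\mathcal S$ of subsets of $G$. Then a Borel set of Hausdorff dimension at most $\beta^{-1}\dim\psi(Z)$ contains $\Psi(x)$ for $F$-almost every $x\in G$.
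\end{lemma}

\begin{proof}
Assume $\dim\psi(Z)<\infty$, and fix $s>\dim\psi(Z)$ and $0<\beta'<\beta$. For each $m$, the vector $\psi(Z)$ lies almost surely in a countable union of balls with radii $2^{-k_i}$, where $k_i\ge m$ are integers and $\sum_i2^{-k_is}\le2^{-m}$. Take the preimages of these balls in $G$, make them disjoint, and discard null sets. Call the resulting sets $S_i$, and let $\Psi_i$ be the mean of $\Psi$ on $S_i$.

The family $\mathcal S_k=\{S_i:k_i=k\}$ is finite, and $\|R_{\mathcal S_k}\psi\|_F\le2^{1-k}$. By the hypothesis and Chebyshev's inequality,
\[
\sum_{i:k_i=k}F\big\{x\in S_i:\|\Psi(x)-\Psi_i\|>2^{-k\beta'}\big\}\lesssim2^{-2k(\beta-\beta')}.
\]
Let $T_m$ be the union of the closed balls with centres $\Psi_i$ and radii $2^{-k_i\beta'}$. Summing over $k\ge m$ gives $F\{x\in G:\Psi(x)\notin T_m\}\lesssim2^{-2m(\beta-\beta')}$. The $s/\beta'$-dimensional Hausdorff content of $T_m$ is $\lesssim2^{-m}$. Hence $\liminf_mT_m$ has content zero and, by Borel--Cantelli, contains $\Psi(x)$ for almost every $x\in G$. Intersect these sets along sequences $s\downarrow\dim\psi(Z)$ and $\beta'\uparrow\beta$.
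\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Define $T:\ell^2\to L^2(F)$ by $Tv=\langle\psi(\cdot),v\rangle$. Then $\|T\|_{\mathrm{HS}}=\|\psi\|_F$ and $A_F=TJT^*$, so $A_F$ is trace-class.

Let $R=R_{\mathcal S}$, and let $(e_i)$ be an orthonormal basis of its range diagonalising $RA_F^2R$. The numbers $\|A_Fe_i\|_F$ are the singular values of $A_FR$, so
\[
\sum_i\|A_Fe_i\|_F\le\|T\|_{\mathrm{HS}}\|RT\|_{\mathrm{HS}}=\|\psi\|_F\|R\psi\|_F .
\]
Since $\gamma\le1$, Jensen's inequality gives $\langle|A_F|^{2\gamma}e_i,e_i\rangle\le\|A_Fe_i\|_F^{2\gamma}$. Since $2\gamma\ge1$, it follows that
\[
\|R\phi_F^\gamma\|_F^2=\sum_i\langle|A_F|^{2\gamma}e_i,e_i\rangle\le\Big(\sum_i\|A_Fe_i\|_F\Big)^{2\gamma}\le\big(\|\psi\|_F\|R\psi\|_F\big)^{2\gamma}.
\]
Apply Lemma~\ref{lem:cover} with $\beta=\gamma$.
\end{proof}

\subsection*{Hyperbolic rotations}

\begin{lemma}\label{lem:boost}
Let $\nu,\nu'$ be equivalent $\sigma$-finite measures such that $A_\nu$ is trace-class and $\|\phi_\nu\|_{\nu'}<\infty$. Let $\psi_N$ consist of the first $N$ coordinates of $\phi_\nu$, or all of them if there are fewer. There are positive-definite matrices $Q=Q_N$ with the following properties.
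\begin{enumerate}
\item[(i)] The spectrum of $Q$ is invariant under inversion. For $t\ge1$, let $\Pi$ and $\Pi'$ be its spectral projections for $(t,\infty)$ and $(0,1/t)$. Then $U=\Pi\psi_N$ and $V=\Pi'\psi_N$ satisfy
\[
\|U\|_\nu=\|V\|_\nu,\qquad t\|U\|_{\nu'}\le\|QU\|_{\nu'}=\|QV\|_{\nu'}\le t^{-1}\|V\|_{\nu'} .
\]
\item[(ii)] There are linear isometries $W_N,W$ into $L^2(\nu')$ such that $\|W_NQ_N\psi_N-W\phi_{\nu'}\|_{\nu'}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ hold the signs of the corresponding eigenvalues, and put $\Sigma=\int\psi_N\psi_N^\top d\nu'$. This matrix is positive-definite because the measures are equivalent. The equation $M\Sigma M=J\Sigma J$ has a unique positive-definite solution, the matrix geometric mean \citep{bhatia}
\[
M=\Sigma^{-1/2}\big(\Sigma^{1/2}J\Sigma J\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}.
\]
The matrix $JM^{-1}J$ also solves it, so $JMJ=M^{-1}$. Set $Q=M^{1/2}$. Then
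\[
JQJ=Q^{-1},\qquad J(Q\Sigma Q)J=Q^{-1}M\Sigma MQ^{-1}=Q\Sigma Q .
\]
The first identity gives the symmetry of the spectrum and $\Pi'=J\Pi J$. Both $Q\Sigma Q$ and the diagonal matrix $\int\psi_N\psi_N^\top d\nu$ commute with $J$. Each therefore has the same trace against $\Pi$ as against $\Pi'$, which proves the two equalities in (i). The inequalities follow from the definitions of $\Pi$ and $\Pi'$.

For (ii), let $A_N$ be the operator on $L^2(\nu')$ with kernel $\psi_N(x)^\top J\psi_N(y)$, and put $Tv=\langle Q\psi_N(\cdot),v\rangle$. As $QJQ=J$, we have $A_N=TJT^*$. As $T^*T=Q\Sigma Q$ commutes with $J$, we have $A_N^2=(TT^*)^2$, and hence $|A_N|=TT^*$. The polar decomposition $T=W_N(T^*T)^{1/2}$ now gives $|A_N|^{1/2}=TW_N^*$. The kernel of this operator is $k_N(x,\cdot)=W_NQ\psi_N(x)$.

Since $\|\psi_N-\phi_\nu\|_{\nu'}\to0$, the operators $A_N$ converge to $A_{\nu'}$ in trace norm. Thus $|A_N|^{1/2}\to|A_{\nu'}|^{1/2}$ in operator norm, and their Hilbert--Schmidt norms converge. Together these facts imply convergence in Hilbert--Schmidt norm. The kernel of the limit is $k(x,\cdot)=W\phi_{\nu'}(x)$, where $W$ sends the coordinate vectors to the eigenfunctions of $A_{\nu'}$.
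\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
By Lemma~\ref{lem:boost}(i),
\[
t^4\|U\|_{\nu'}^2\le\|V\|_{\nu'}^2\le\kappa c\|V\|_\nu^2=\kappa c\|U\|_\nu^2\le\kappa\|U\|_{\nu'}^2 .
\]
So $\Pi=0$ whenever $t^4>\kappa$, and the spectrum of $Q$ lies in $[\kappa^{-1/4},\kappa^{1/4}]$. Pass to the limit in (ii) along a subsequence converging almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
\emph{Step 1: comparison of norms.} Let $L$ bound both the supremum and the H\"older constant of $\phi$. Let $g$ be any orthogonal projection of $\phi$, so that the same bounds hold for $g$. Write $\|g\|_\infty=2Ls^\alpha$, where $s\le1$. Then $\|g(x)\|\ge Ls^\alpha$ within distance $s$ of a maximiser, and so
\begin{equation}\label{eq:sup}
\|g\|_\mu\gtrsim s^{\alpha+d/2},\qquad\|g\|_F\gtrsim s^{\alpha+b/2}.
\end{equation}
Next, suppose two measures satisfy $\nu_1(S)\lesssim\nu_2(S)^\tau$ for all $S$, where $0<\tau\le1$. By Jensen's inequality,
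\begin{equation}\label{eq:layer}
\|g\|_{\nu_1}^2\lesssim\int_0^{\|g\|_\infty^2}\nu_2\{\|g(x)\|^2>u\}^\tau\,du\le\|g\|_\infty^{2(1-\tau)}\|g\|_{\nu_2}^{2\tau}.
\end{equation}
Apply this with $(\nu_1,\nu_2,\tau)=(\mu,F,d/b)$ and $(F,\mu,a/d)$. Together with \eqref{eq:sup}, it shows that for every $r>0$,
\begin{align}
\|g\|_F\lesssim r^{\alpha+b/2}&\ \Longrightarrow\ \|g\|_\infty\lesssim r^\alpha,\quad\|g\|_\mu\lesssim r^{\alpha+d/2},\label{eq:i1}\\
\|g\|_\mu\lesssim r^{\alpha+d/2}&\ \Longrightarrow\ \|g\|_\infty\lesssim r^\alpha,\quad\|g\|_F\lesssim r^{\alpha+a/2}.\label{eq:i2}
\end{align}

\emph{Step 2: strongly rotated directions are small.} Apply Lemma~\ref{lem:boost} with $\nu=\mu$, $\nu'=F$ and $t=\rho^{-\theta}$, where $\rho\in(0,1]$. We claim that
\begin{equation}\label{eq:tail}
\|U\|_\infty+\|V\|_\infty\lesssim\rho^\alpha,\qquad\|V\|_\mu\lesssim\rho^{\alpha+d/2},\qquad\|QU\|_F\lesssim\rho^{\alpha+b/2-\theta}.
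\end{equation}
If $U=0$, then $V=0$ and there is nothing to prove. Otherwise define $r$ by $\|U\|_F=r^{\alpha+b/2}$. Apply \eqref{eq:i1} to $U$, use $\|V\|_\mu=\|U\|_\mu$, and apply \eqref{eq:i2} to $V$. This gives
\[
\rho^{-2\theta}r^{\alpha+b/2}=t^2\|U\|_F\le\|V\|_F\lesssim r^{\alpha+a/2}.
\]
As $2\theta=(b-a)/2$, it follows that $r\lesssim\rho$. The first two bounds in \eqref{eq:tail} now come from \eqref{eq:i1} and \eqref{eq:i2}. The third comes from $\|QU\|_F\le\rho^\theta\|V\|_F$ and $a/2+\theta=b/2-\theta$.

\emph{Step 3: dimension.} Let $R=R_{\mathcal S}$. Splitting $\psi_N$ into $(I-\Pi)\psi_N$ and $U$ gives $\|RQ\psi_N\|_F\le t\|R\psi_N\|_F+\|QU\|_F$. Let $N\to\infty$, using Lemma~\ref{lem:boost}(ii), to obtain
\[
\|R\phi_F\|_F\lesssim\rho^{-\theta}\|R\phi\|_F+\rho^{\alpha+b/2-\theta}.
\]
Choose $\rho^{\alpha+b/2}=\|R\phi\|_F/\|\phi\|_F$, or let $\rho\to0$ if the numerator vanishes. Lemma~\ref{lem:cover} then applies with $\beta=(\alpha+b/2-\theta)/(\alpha+b/2)$, and yields the upper bound in \eqref{eq:dim}.

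For the lower bound, let the sets in $\mathcal S$ lie in $G_m=\{w\le m\}$, so that $\|RV\|_F\le m^{1/2}\|V\|_\mu$. Splitting $\psi_N$ into $(I-\Pi')\psi_N$ and $V$ gives $\|R\psi_N\|_F\le t\|RQ\psi_N\|_F+\|RV\|_F$. In the limit,
\[
\|R\phi\|_F\lesssim\rho^{-\theta}\|R\phi_F\|_F+m^{1/2}\rho^{\alpha+d/2}.
\]
Choose $\rho^{\alpha+d/2+\theta}=\|R\phi_F\|_F/\|\phi_F\|_F$. Apply Lemma~\ref{lem:cover} on $G_m$, with the two maps exchanged and $\beta=(\alpha+d/2)/(\alpha+d/2+\theta)$. A countable union over $m$ proves the lower bound.

\emph{Step 4: distances.} Suppose $\theta<\alpha$, and put $\rho_k=2^{-k}\rho$. By \eqref{eq:tail} at scale $\rho_k$, the component of $Q\psi_N(x)$ in the spectral interval $(\rho_k^{-\theta},\rho_{k+1}^{-\theta}]$ has norm $\lesssim\rho_k^{\alpha-\theta}$. Summing over $k\ge0$ gives $\|QU\|_\infty\lesssim\rho^{\alpha-\theta}$. Write $\Delta g=g(x)-g(y)$. The two splittings in Step 3 now give
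\[
\|Q\Delta\psi_N\|\le\rho^{-\theta}\|\Delta\psi_N\|+C\rho^{\alpha-\theta},\qquad
\|\Delta\psi_N\|\le\rho^{-\theta}\|Q\Delta\psi_N\|+C\rho^\alpha .
\]
Pass to the limit along a subsequence converging almost everywhere, and take $\rho^\alpha$ to be a small fixed multiple of $\|\Delta\phi\|$, letting $\rho\to0$ if this vanishes. This proves \eqref{eq:hold} on a set of full measure, which is dense in $\Z$.

Each coordinate of $\phi_F$ is continuous, since $u_j=\lambda_j^{-1}A_Fu_j$. The upper bound therefore extends to all $x,y$ by Fatou's lemma. It makes $\phi_F$ continuous, and so the lower bound extends as well.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bias}]
H\"older's inequality gives $F(S)^{1+1/q}\lesssim F'(S)\lesssim F(S)$. Repeat Steps 1--3 with $(F,F')$ in place of $(\mu,F)$, and with exponents $\alpha=0$, $a=d=1$ and $b=1+1/q$. The geometry of the cube was used only in \eqref{eq:sup}, to obtain $\|g\|_\infty\lesssim r^\alpha$. For $\alpha=0$ this follows from boundedness.
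\end{proof}

\subsection*{Extremal kernels}

The construction assigns a few coordinates to each dyadic scale, as in Assouad's embeddings \citep{assouad}, and attaches each of them to a rotation of the kind in Example~\ref{ex:rot}.

\paragraph{Digit functions.} If $\alpha=1$, let $\sigma(u)=\min(u,1)$ for $u\ge0$. If $\alpha<1$, let $\sigma$ be the distribution function of the natural measure on the symmetric Cantor set in $[0,1]$ with ratio $2^{-1/\alpha}$. In both cases $\sigma$ is $\alpha$-H\"older, vanishes only at $0$, and equals $1$ on $[1,\infty)$. In the second case it takes rational values almost everywhere.

For $j\ge1$, $1\le l\le d$ and $x\in[0,1]^d$, let $e_{jl}(x)=\pm1$ encode the $j$th binary digit of $x_l$. Let $\Gamma_j$ be the union of the boundaries of the dyadic cubes of side $2^{-j}$. Put
\[
g_{jl}(x)=e_{jl}(x)\,\sigma\big(j^22^j\operatorname{dist}(x,\Gamma_j)\big),
\]
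and extend this function by zero outside the unit cube. It has three properties.

First, $|g_{jl}|\le1$, and $g_{jl}$ is $\alpha$-H\"older with constant $\lesssim j^22^{\alpha j}$, because it vanishes wherever the digit changes.

Second, the $g_{jl}$ are orthogonal in Lebesgue measure. The reflection $x_l\mapsto1-x_l$ changes the sign of $g_{jl}$ and preserves $g_{jl'}$ for $l'\ne l$. If $j'<j$, reflecting coordinate $l$ within each dyadic cube of side $2^{-j'}$ changes the sign of $g_{jl}$ and preserves every $g_{j'l'}$.

Third, $g_{jl}\ne e_{jl}$ on a set of volume $O(j^{-2})$. Almost every $x$ therefore satisfies $g_{jl}(x)=e_{jl}(x)$ for all large $j$ and all $l$.

\begin{lemma}\label{lem:digit}
Let $\beta>0$ and $c_{jl}=2^{-\beta j+o(j)}$.
\begin{enumerate}
\item[(i)] Let $G\subseteq[0,1]^d$ have positive volume. If a measurable map $\Psi$ satisfies $\|\Psi(x)-\Psi(y)\|\ge c_{jl}|g_{jl}(x)-g_{jl}(y)|$ for all $j,l$ and all $x,y\in G$, then $\Psi(G)$ has Hausdorff dimension at least $d/\beta$.
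\item[(ii)] If $\alpha<1$, then $(c_{jl}g_{jl}(x))_{j,l}$ lies in a Borel set of Hausdorff dimension at most $d/\beta$ for almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), choose $j_0$ and a subset $G_0\subseteq G$ of positive volume on which $g_{jl}=e_{jl}$ for all $j>j_0$. If two points of $G_0$ have images closer than $\min_{j\le k,\,l}c_{jl}=2^{-\beta k+o(k)}$, they share digits $j_0+1,\dots,k$ in every coordinate. The preimage in $G_0$ of a set of smaller diameter thus has volume at most $2^{-d(k-j_0)}$. The mass distribution principle gives the result.

For (ii), almost every $x$ has an image consisting of finitely many coordinates which are rational multiples of $c_{jl}$, followed by coordinates $\pm c_{jl}$. There are countably many choices for the initial coordinates. For each choice and each $k$, the possible images are covered by $2^{dk}$ sets of diameter $2^{-\beta k+o(k)}$.
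\end{proof}

\paragraph{The kernel.} Write $i=(j,l)$ and $\epsilon_j=j^{-3}2^{-\alpha j}$. We shall choose disjoint cubes $K$, $B_i^+$ and $B_i^-$ in $\Z$, where $B_i^\pm$ has side $r_j$ and
\begin{equation}\label{eq:sides}
\sum_jr_j<\infty,\qquad\epsilon_j\lesssim r_j^{\alpha+d/2}.
\end{equation}
Transfer $g_i$ to $K$ by translation and dilation, keeping its name. Let $\zeta_i^\pm$ be $r_j^\alpha$ times the transfer to $B_i^\pm$ of $g_{11}\cos\vartheta+g_{21}\sin\vartheta$. The angle $\vartheta$ may depend on the cube, and is zero unless stated otherwise. The functions $\zeta_i^\pm$ are uniformly $\alpha$-H\"older, odd under a reflection of their cube, and satisfy $\|\zeta_i^\pm\|_\mu\asymp r_j^{\alpha+d/2}$. Use one of the two choices
\[
\text{(E)}\quad U_i=\zeta_i^-+\epsilon_jg_i,\ \ V_i=\zeta_i^+;\qquad\qquad
\text{(C)}\quad U_i=\zeta_i^-,\ \ V_i=\zeta_i^++\epsilon_jg_i .
\]
The first will expand the digit coordinates and the second will contract them. The map $(U_i,V_i)_i$ into $\ell^2$ is bounded, say by $H$. It is $\alpha$-H\"older, because the $\zeta_i^\pm$ have disjoint supports and $\sum_j(\epsilon_jj^22^{\alpha j})^2<\infty$.

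If $\Z=[0,1]^d$, let $h\equiv H$. If $\Z=\R^d$, the cubes $K$ and $B_i^+$ will lie in a ball, and the cubes $B_i^-$ outside a larger concentric ball. In that case let $h=h_0+\sum_i|\zeta_i^-|$, where $h_0\ge0$ is Lipschitz, equals $H$ on the smaller ball, and vanishes outside the larger. Define
\[
f(x,y)=\eta\Big[h(x)h(y)+\sum_i\big\{U_i(x)V_i(y)+V_i(x)U_i(y)\big\}\Big].
\]
By Cauchy--Schwarz, the sum is at most $h(x)h(y)$ in absolute value. Hence $0\le f\le1$ for a small constant $\eta>0$.

Whenever the functions $h,U_i,V_i$ are non-zero and mutually orthogonal in $L^2(\nu)$, equation \eqref{eq:rot} gives, up to a linear isometry,
\begin{equation}\label{eq:explicit}
\phi_\nu=\eta^{1/2}\big(h,\,(t_iU_i,\,t_i^{-1}V_i)_i\big),\qquad t_i^2=\|V_i\|_\nu/\|U_i\|_\nu .
\end{equation}
This applies to $\nu=\mu$, for which \eqref{eq:sides} gives $\|U_i\|_\mu\asymp\|V_i\|_\mu\asymp r_j^{\alpha+d/2}$. So $A_\mu$ is trace-class, $t_i\asymp1$, and Assumption~\ref{as:rd} holds. Provided $F(K)>0$, Lemma~\ref{lem:digit}(i) with $\beta=\alpha$ shows that $\dim\phi(Z)=d/\alpha$. Here and below we use that a set of full $F$-measure meets $K$ in positive volume.

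\begin{proof}[Proof of Theorem~\ref{thm:every}]
Use choice (E), with $r_j=cj^{-2}$ for a small constant $c$. Choose disjoint closed cubes $K$ and $K'$ of positive $F$-measure. When $\Z=[0,1]^d$, choose them disjoint from a closed cube of $F$-measure zero, and place the $B_i^-$ inside that cube. When $\Z=\R^d$, place the $B_i^-$ so far from the origin that $F(B_i^-)\le\epsilon_j^2$. In both cases,
\[
0<\|U_i\|_F\lesssim\epsilon_j .
\]

Next we place the $B_i^+$. The density is bounded below on some set $E$ of positive volume in the interior of $K'$. Fix a small $\delta>0$. By Lebesgue's density theorem and Egorov's theorem, there is a set $E'\subseteq E$ of positive volume such that every sufficiently small cube centred in $E'$ lies in $K'$ and has all but a fraction $\delta$ of its volume in $E$. For small $c$ we have $d\sum_j(3r_j)^d<\mu(E')$. The centres of the $B_i^+$ can therefore be chosen successively in $E'$, each outside the threefold dilations of the earlier cubes, and the cubes are then disjoint.

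On each $B_i^+$, choose $\vartheta$ so that $\int V_i\,dF=0$. The functions $g_{11}\cos\vartheta+g_{21}\sin\vartheta$ are uniformly bounded, with norms bounded away from zero. For small $\delta$, at least half of $\int V_i^2\,d\mu$ therefore comes from $E$, and
\[
\|V_i\|_F\gtrsim r_j^{\alpha+d/2}=2^{-o(j)}.
\]

In $L^2(F)$, the function $V_i$ is orthogonal to $h$, to every $U_{i'}$, and to every other $V_{i'}$. Thus $A_FV_i=\eta\|V_i\|_F^2U_i$. Writing $P_i$ for the orthogonal projection onto $V_i$, we obtain
\[
A_F^2\succeq A_FP_iA_F=\eta^2\|V_i\|_F^2\;U_i\otimes U_i .
\]
The power $\gamma\le1$ preserves the order of positive operators \citep{heinz}, so
\[
|A_F|^{2\gamma}\succeq s_i^2\,U_i\otimes U_i,\qquad s_i=(\eta\|V_i\|_F)^\gamma\|U_i\|_F^{\gamma-1}.
\]
By Douglas's lemma \citep{douglas}, this inequality implies $s_iU_i=|A_F|^\gamma v_i$ for some $v_i$ with $\|v_i\|_F\le1$. In other words, $s_iU_i$ is almost everywhere a linear functional of $\phi_F^\gamma$ with norm at most one. For all $x,y\in K$ outside an $F$-null set, it follows that
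\[
\|\phi_F^\gamma(x)-\phi_F^\gamma(y)\|\ge s_i\epsilon_j|g_i(x)-g_i(y)|,\qquad s_i\epsilon_j\ge2^{-\alpha\gamma j-o(j)}.
\]
Lemma~\ref{lem:digit}(i) gives $\dim\phi_F^\gamma(Z)\ge d/(\alpha\gamma)$, and Theorem~\ref{thm:two} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $r_j=c2^{-\omega j}$, where
\[
\omega=\frac{\alpha}{\alpha+b/2}\ \text{ for choice (E)},\qquad\omega=\frac{\alpha}{\alpha+d/2}\ \text{ for choice (C)}.
\]
Both values satisfy \eqref{eq:sides}. Note that $x_+\ne x_-$, since $a<b$. Centre $B_i^\pm$ at $x_\pm+c_12^{-\omega(j+l/d)}v_\pm$, where the unit vector $v_\pm$ points from $x_\pm$ into the interior of $\Z$. Choose $c_1$ small, and then $c$ smaller still. The cubes are then disjoint and contained in $\Z$, and every point of $B_i^\pm$ is at distance $\asymp r_j$ from $x_\pm$. Let $K$ be a further disjoint cube on which $w$ is bounded above and below.

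Form $\tilde F$ by replacing $w$ with its average on each of these cubes. This changes the density by a bounded factor, so by Lemma~\ref{lem:lip} it suffices to study $\phi_{\tilde F}$. The functions $h,U_i,V_i$ are orthogonal under $\tilde F$, and \eqref{eq:explicit} applies. By the choice of $\omega$, the term $\epsilon_jg_i$ changes the relevant norm by at most a constant factor. Hence
\[
\|U_i\|_{\tilde F}\asymp r_j^{\alpha+b/2},\qquad\|V_i\|_{\tilde F}\asymp r_j^{\alpha+a/2},\qquad t_i\asymp r_j^{-\theta}.
\]

For choice (E), the coefficient of $g_i$ in $\phi_{\tilde F}$ is $\eta^{1/2}t_i\epsilon_j=2^{-(\alpha-\omega\theta)j+o(j)}$. By Lemma~\ref{lem:digit}(i),
\[
\dim\phi_F(Z)\ge\frac d{\alpha-\omega\theta}=\frac{4\alpha+2b}{4\alpha+a+b}\cdot\frac d\alpha .
\]
For choice (C), the coefficient is $\eta^{1/2}t_i^{-1}\epsilon_j=2^{-(\alpha+\omega\theta)j+o(j)}$. If $\alpha<1$, almost every point outside $K$ is mapped into a countable set. By Lemma~\ref{lem:digit}(ii),
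\[
\dim\phi_F(Z)\le\frac d{\alpha+\omega\theta}=\frac{4\alpha+2d}{4\alpha+2d+b-a}\cdot\frac d\alpha .
\]
Theorem~\ref{thm:cube} turns both inequalities into equalities.

Finally, only one coordinate of \eqref{eq:explicit} varies on $B_i^-$. On subsets of positive volume, it takes values of either sign with magnitude $\asymp r_j^\alpha$ for $\phi$ and $\asymp r_j^{\alpha-\theta}$ for $\phi_{\tilde F}$. On $B_i^+$ the corresponding magnitudes are $r_j^\alpha$ and $r_j^{\alpha+\theta}$. Neither exponent in \eqref{eq:hold} can therefore be improved. Different cubes $B_i^-$ use different coordinates. If $\theta\ge\alpha$, the support of $\phi_F(Z)$ thus contains infinitely many points whose mutual distances are bounded below. If $\theta>\alpha$, these distances are unbounded.
\end{proof}

\subsection*{Consistency}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
First fix $\hat D=k$ with $|\lambda_k|>|\lambda_{k+1}|$, and let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The eigenfunctions $u_j=\lambda_j^{-1}A_Fu_j$ are bounded, and the vectors $\mathbf u_j=n^{-1/2}(u_j(Z_i))_i$ are asymptotically orthonormal. In operator norm, $\mathbf A$ differs from its conditional mean by $\oP(n)$. Applying the law of large numbers for U-statistics to the squared Frobenius norm of the remaining error gives, for each fixed $m$,
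\[
\Big\|n^{-1}\mathbf A-\sum_{j\le m}\lambda_j\mathbf u_j\mathbf u_j^\top\Big\|\le\Big(\sum_{j>m}\lambda_j^2\Big)^{1/2}+\oP(1).
\]
Since $m$ is arbitrary, Weyl's inequality gives $n^{-1}\hat{\mathbf S}\to\boldsymbol\Lambda$ in probability, after reordering. The Davis--Kahan theorem gives $\hat{\mathbf U}\mathbf W=\mathbf U+\oP(1)$, where $\mathbf U=[\mathbf u_1|\cdots|\mathbf u_k]$ and $\mathbf W$ is orthogonal and commutes with $\boldsymbol\Lambda$. Using $\hat{\mathbf U}=\mathbf A\hat{\mathbf U}\hat{\mathbf S}^{-1}$,
\[
\hat{\mathbf X}\mathbf W=n^{-1/2}\mathbf A\big\{\mathbf U\boldsymbol\Lambda^{-1}|\boldsymbol\Lambda|^{1/2}+\oP(1)\big\}.
\]
The rows of $n^{-1/2}\mathbf A$ have norm at most one, so the remainder is uniformly small across rows. By Hoeffding's inequality conditionally on $Z_i$, and a union bound,
\[
\max_i\Big|\frac1n\sum_{i'}\mathbf A_{ii'}u_j(Z_{i'})-\lambda_ju_j(Z_i)\Big|=\oP(1).
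\]
The rows of $\hat{\mathbf X}\mathbf W$ therefore approximate the first $k$ coordinates of $\phi_F(Z_i)$, uniformly in $i$. By a diagonal argument, this remains true when $k\to\infty$ slowly enough through such indices. The omitted coordinates have mean square $\sum_{j>k}|\lambda_j|\to0$, and they tend to zero uniformly on a compact subset of $\ell^2$. This proves the first two claims.

If the support is not compact, it contains infinitely many points at mutual distance at least $4c$, for some $c>0$. Take $m$ of them, and choose $k$ as above so that their first $k$ coordinates are at mutual distance at least $3c$. With probability tending to one, each of these points is within $c/2$ of some $\phi_F(Z_i)$, whose first $k$ coordinates are estimated to within $c/2$. This gives $m$ points $\hat X_i$ at mutual distance at least $c$. Further coordinates can only increase these distances, and $m$ is arbitrary.
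\end{proof}

\end{document}
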